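# Measuring independence in data streams with Stable neural networks: polynomial space for any number of variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream of $q$-tuples over an alphabet of size $d$ defines an empirical joint distribution. The independence problem of Indyk and McGregor asks to approximate, in one pass, the $\ell_1$ distance between this distribution and the product of its marginals. For relative error $\varepsilon$, the best space bound known to us is $2^{\mathcal O(q^2)}(\varepsilon^{-1}q\log d)^{\mathcal O(q)}$, due to Li, Woodruff and Yasuda. Here we show that an exponential dependence on $q$ is not necessary. For a stream of $m$ insertions and deletions, we give a linear sketch whose space, update time and decoding time are polynomial in $q$, $1/\varepsilon$, $\log d$ and $\log m$. The construction resembles the deep Stable neural networks studied by Bordino, Favaro and Fortini. We attach one layer with Cauchy weights to each variable, choose an activation function that produces no logarithmic correction, and match consecutive layers by a linear program. A tail estimate for Stable vectors shows that layers which agree on a few random inputs also agree, in total error, on exponentially many slices of the distribution. As a result, the costs of the $q$ variables add instead of multiplying.

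## 1 Introduction

A basic question about a large table is how far its columns are from being independent. Indyk and McGregor (2008) asked whether this can be measured when the rows arrive in a stream and cannot be stored. In particular, let: i) $[d]=\{1,\dots,d\}$ be an alphabet; ii) $P$ be the empirical distribution of a stream of $m$ items from $[d]^q$; iii) $P_1,\dots,P_q$ be the marginals of $P$. The goal is to read the stream once and return a $(1\pm\varepsilon)$-approximation of
$$
\sum_{x\in[d]^q}\big|P(x)-P_1(x_1)\cdots P_q(x_q)\big|. \tag{1}
$$
The $\ell_1$ norm of a vector can be estimated from a few inner products with independent Cauchy vectors (Indyk, 2006). Such inner products are easy to maintain for $P$. The difficulty lies in the product of the marginals, which is not a linear function of the stream.

For $q=2$, Indyk and McGregor (2008) used products of two Cauchy random variables (RVs), and obtained an $\mathcal O(\log d)$-approximation in polylogarithmic space. Braverman and Ostrovsky (2010) achieved relative error $\varepsilon$ for every $q$, in space $(\varepsilon^{-1}\log d)^{q^{\mathcal O(q)}}$. Li, Woodruff and Yasuda (2021, Theorem 1.3) reduced the space and the update time, for $m=\mathrm{poly}(d^q)$, to
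$$
\exp\big(\mathcal O(q^2+q\log(q/\varepsilon)+q\log\log d)\big). \tag{2}
$$
To the best of our knowledge, (2) has not been improved. Its sketch is a tensor product of $q$ sketches, so the sizes multiply. For the Euclidean version of (1), studied by Braverman et al. (2010), a polynomial dependence on $q$ follows from Ahle et al. (2020). That argument rests on the Johnson–Lindenstrauss lemma and does not apply to $\ell_1$. See also McGregor and Vu (2015) for related problems on Bayesian networks. These works leave open whether (1) can be approximated in space polynomial in both $q$ and $\log d$.

Products of heavy-tailed RVs are also central to the work of Bordino, Favaro and Fortini (2023) on neural networks (NNs) with Stable weights. They reduce the behaviour of a wide layer to the tail of $X\tau(Y)$, where $X$ and $Y$ are independent Stable RVs and $\tau$ is the activation function. In the Cauchy case, this tail has order $z^{-1}$ for a sub-linear $\tau$, because $\tau(Y)$ is integrable. For a linear $\tau$ it has order $z^{-1}\log z$. They then treat a deep NN one layer at a time, each layer being replaced by new Stable RVs before the next one is applied. From this point of view, the sketch of Indyk and McGregor is a NN with a linear activation, and its loss of $\log d$ reflects the logarithm in the tail.

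### 1.1 Our contributions

We prove that (1) can be approximated with relative error $\varepsilon$ and failure probability $\delta$, in one pass, with space and time
$$
\mathrm{poly}(q,\varepsilon^{-1},\log d,\log m)\cdot\log(1/\delta).
$$
See Theorem 2.10. In the setting of (2), this is $\exp(\mathcal O(\log(q/\varepsilon)+\log\log d))$. The stream may contain deletions, and the marginals may be replaced by any distributions $Q_1,\dots,Q_q$ that are also given in the stream.

The proof has two steps, which resemble those of Bordino, Favaro and Fortini (2023). First, we use the activation function $\tau(z_1,z_2)=\min\{|z_1|,|z_2|\}$. It is homogeneous like a linear function, but it is integrable at Cauchy inputs like a sub-linear one. Hence a wide layer computes an $\ell_1$ norm with no logarithmic correction.

Second, we restart with new Cauchy weights after each variable. At small width this cannot be left to a limit theorem, since an oblivious linear map with $k$ rows distorts the entrywise $\ell_1$ norm of $d\times d$ matrices by $\Omega(\log d/\log k)$ (Li, Woodruff and Yasuda, 2021, Theorem 1.5). Instead, we regard the Cauchy projections of $Q_1\otimes\cdots\otimes Q_l$, which we cannot compute, as unknown biases of the $l$-th layer. After the stream has ended, we fit them so that consecutive layers agree on random Stable inputs. The fitted biases need not be close to the true ones, but we show that every good fit gives the right distance. No entry of the sketch involves a product of more than three Cauchy RVs.

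Several ingredients come from earlier work. The median estimator and the use of Nisan's generator are from Indyk (2006). Integrable nonlinear estimators of a Cauchy scale were studied by Li, Hastie and Church (2007). Isolating one summand by heavy-tailed weights is the principle of precision sampling (Andoni, Krauthgamer and Onak, 2011). Fitting a recursion on sampled inputs is in the spirit of de Farias and Van Roy (2004), and of the cross approximation of Oseledets and Tyrtyshnikov (2010).

### 1.2 Organization of the paper

Section 2 gives: i) three estimates for a single layer with Cauchy weights; ii) the sketch, the decoder and their analysis; iii) some examples. Section 3 discusses limitations and open questions. Appendix A deals with finite precision and with the storage of the random weights.

## 2 Main results

We write $\|v\|$ for the sum of the absolute values of the entries of an array $v$. Let $q,d,m\ge2$. A stream acts on arrays $f\in\mathbb Z^{[d]^q}$ and $f_1,\dots,f_q\in\mathbb Z^{d}$, which start at zero. Each update adds $\pm1$ to one entry, and each array receives at most $m$ updates. We assume that at the end of the stream all the arrays are non-negative and non-zero, and we set
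$$
P=\frac f{\|f\|},\qquad Q_l=\frac{f_l}{\|f_l\|},\qquad \Delta=\|P-Q_1\otimes\cdots\otimes Q_q\|.
$$
The distance (1) is the case in which an item $x$ updates $f(x),f_1(x_1),\dots,f_q(x_q)$.

**Definition 2.1.** A RV $X$ is Cauchy, or symmetric $1$-Stable, with scale $\sigma\ge0$ if $\mathbb E[e^{itX}]=e^{-\sigma|t|}$. We write $X\sim S_1(\sigma)$. A Cauchy array is an array with iid $S_1(1)$ entries.

If $w$ is a Cauchy array and $v$ is fixed, then $\langle w,v\rangle\sim S_1(\|v\|)$. For $C\sim S_1(1)$ we have $\mathbb P[|C|>z]=\frac2\pi\arctan\frac1z$, and therefore
$$
\mathbb P[|C|>z]\le\frac1z\quad(z>0),\qquad \mathbb P[|C|>z]\ge\frac1{2z}\quad(z\ge1). \tag{3}
$$

All sizes below are powers of one integer $n$. We assume that $n$ exceeds a sufficiently large absolute constant and that $d^q\le e^{n/2}$. In particular $q\le n$ and $n^{200}d^q\le e^n$. The notation $\mathcal O(\cdot)$ hides only absolute constants, and "with high probability" means with probability $1-\mathcal O(1/n)$. We make repeated use of the following variant of an inequality of Clarkson et al. (2013).

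**Lemma 2.1 (Dependent Cauchy RVs).** *Let $X_i\sim S_1(\sigma_i)$, $i\le K$, be arbitrarily dependent, with total scale $\sum_i\sigma_i\le\sigma$. Then, for $t\ge1$,*
$$
\mathbb P\Big[\sum_i|X_i|>t\sigma\Big]\le\frac{2+\log(Kt)}t .
$$
*In particular, if $K\le e^n$ and the total scale is at most $8\sigma$, then $\sum_i|X_i|\le n^2\sigma$ with high probability.*

*Proof.* Discard the terms with $\sigma_i=0$ and write $X_i=\sigma_iC_i$. By (3), all the $|C_i|$ are at most $Kt$ with probability at least $1-1/t$, and $\mathbb E[\min\{|C_i|,Kt\}]\le1+\log(Kt)$. Markov's inequality for the truncated sum gives the first claim. For the second, take $t=n^2/8$. ∎

### 2.1 Shallow Stable NNs: three estimates for a single layer

For $z\in\mathbb R^2$, define
$$
\tau(z)=\min\{|z_1|,|z_2|\}=|z_1|+|z_2|-\tfrac12|z_1+z_2|-\tfrac12|z_1-z_2|. \tag{4}
$$
This function is $1$-Lipschitz for the maximum norm, hence also for $\|\cdot\|$, and $\tau(tz)=|t|\tau(z)$. Its mean at a Cauchy array in $\mathbb R^2$ is
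$$
\kappa=\int_0^{\infty}\Big(\frac2\pi\arctan\frac1z\Big)^2dz=\frac{4\log2}{\pi}.
$$
The first estimate says that a wide layer with activation $\tau$ computes the $\ell_1$ norm of its input.

**Lemma 2.2 (A wide layer).** *Let $W_1,\dots,W_k$ be independent Cauchy matrices with two rows, and let $v$ be a fixed vector. Then*
$$
\mathbb E\Big|\frac1k\sum_{j=1}^k\tau(W_jv)-\kappa\|v\|\Big|\le\frac{2+\sqrt{1+\log k}}{\sqrt k}\,\|v\|.
$$

*Proof.* Assume $\|v\|=1$. The RVs $T_j=\tau(W_jv)$ are iid with mean $\kappa$, and $\mathbb P[T_j>z]\le z^{-2}$ by (3). Hence
$$
\mathbb E[\min\{T_j,\sqrt k\}^2]\le1+\log k,\qquad \mathbb E[(T_j-\sqrt k)_+]\le k^{-1/2}.
$$
The centred average of the truncated parts has $L^1$ norm at most $\sqrt{(1+\log k)/k}$. That of the remaining parts has $L^1$ norm at most $2/\sqrt k$. ∎

By (4), a sum of activations is a combination of four $\ell_1$ norms, so it can be sketched as in Indyk (2006). Let $\operatorname{med}$ denote the $\lceil h/2\rceil$-th smallest of $h$ numbers. For $S_1,\dots,S_h\in\mathbb R^2$, define
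$$
\widehat\tau\big((S_i)_{i\le h}\big)=\operatorname{med}_i|S_{i,1}|+\operatorname{med}_i|S_{i,2}|-\tfrac12\operatorname{med}_i|S_{i,1}+S_{i,2}|-\tfrac12\operatorname{med}_i|S_{i,1}-S_{i,2}|.
$$

**Lemma 2.3 (Sums of activations).** *Fix $z_1,\dots,z_d\in\mathbb R^2$ and $0<\eta\le1$. Let $c_1,\dots,c_h\in\mathbb R^d$ be independent Cauchy arrays, and set $S_i=\sum_ac_i(a)z_a$. With probability at least $1-8e^{-h\eta^2/50}$,*
$$
\Big|\widehat\tau\big((S_i)_{i\le h}\big)-\sum_a\tau(z_a)\Big|\le2\eta\sum_a\|z_a\|.
$$

*Proof.* For $C\sim S_1(1)$, the RV $|C|$ has median $1$ and density at least $1/10$ on $[0,2]$. By Hoeffding's inequality, each of the four medians is within a factor $1\pm\eta$ of the corresponding $\ell_1$ norm, except with probability $2e^{-h\eta^2/50}$. These four norms, taken with weights $1,1,\frac12,\frac12$, add up to at most $2\sum_a\|z_a\|$. The claim follows from (4). ∎

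The third estimate bounds the sum of a function over many vectors by its truncated mean at one Stable combination of them. It relies on the fact that a large value of the combination is typically due to a single summand.

**Lemma 2.4 (Reading a sum from a tail).** *Let $N$ be a seminorm on a finite-dimensional real vector space. Let $\Phi\ge0$ satisfy $\Phi(ty)=|t|\Phi(y)$ and $|\Phi(y)-\Phi(y')|\le N(y-y')$. Let $y_1,\dots,y_K$ be vectors with $K\le e^n$ and $\sum_sN(y_s)\le\sigma$, where $\sigma>0$. If $\xi$ is a Cauchy array and $Y=\sum_s\xi(s)y_s$, then for every $T\ge4n$,*
$$
\sum_s\Phi(y_s)\le4\,\mathbb E\big[\min\{\Phi(Y),T\sigma\}\big]+\frac{4n\sigma}T .
$$

*Proof.* Write $N_s=N(y_s)$, and note that $\Phi(y_s)\le N_s$. For each $s$ with $N_s>0$, consider the event
$$
\mathcal E_s=\big\{|\xi(s)|N_s>T\sigma\big\}\cap\Big\{\sum_{s'\ne s}|\xi(s')|N_{s'}\le4n\sigma\Big\}.
$$
These events are disjoint, because $T\ge4n$. The two conditions defining $\mathcal E_s$ are independent. The first has probability at least $N_s/(2T\sigma)$ by (3), and the second has probability at least $1/2$ by Lemma 2.1. On $\mathcal E_s$, homogeneity and the Lipschitz property give
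$$
\min\{\Phi(Y),T\sigma\}\ge\Big(\frac{T\sigma\,\Phi(y_s)}{N_s}-4n\sigma\Big)_+ .
$$
Therefore
$$
\mathbb E\big[\min\{\Phi(Y),T\sigma\}\big]\ge\sum_{s:N_s>0}\frac{N_s}{4T\sigma}\Big(\frac{T\sigma\,\Phi(y_s)}{N_s}-4n\sigma\Big)_+\ge\frac14\sum_s\Phi(y_s)-\frac{n\sigma}T. \qquad∎
$$

### 2.2 Deep Stable NNs: one layer for each variable

For $1\le l\le q$, write $x\in[d]^q$ as $(u,s)$, with a prefix $u\in[d]^l$ and a suffix $s\in[d]^{q-l}$. Let:

i) $Q_{\le l}=Q_1\otimes\cdots\otimes Q_l$ and $Q_{>l}=Q_{l+1}\otimes\cdots\otimes Q_q$;

ii) $A_l$ be the marginal of $P$ on the prefix for $l\ge2$, and $A_1=Q_1$;

iii) $B_l$ be the marginal of $P$ on the suffix.

For $l=q$ there is a single, empty suffix, so that $Q_{>q}=B_q=1$ and $A_q=P$. Taking marginals does not increase the $\ell_1$ norm. Together with the triangle inequality, this gives
$$
\|A_l-Q_{\le l}\|\le\Delta,\quad\|B_l-Q_{>l}\|\le\Delta,\quad\|P-A_l\otimes Q_{>l}\|\le2\Delta,\quad\|P-Q_{\le l}\otimes B_l\|\le2\Delta. \tag{5}
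$$

**The sketch.** Set $k=n^{40}$, $h=n^{21}$ and $r=n^{156}$. For $j\le k$, $i\le h$ and $t\le r$, draw independent Cauchy arrays
$$
W_{l,j}\in\mathbb R^{2\times[d]^l}\quad(1\le l\le q),\qquad c_{l,i}\in\mathbb R^d,\quad\xi_{l,t}\in\mathbb R^{[d]^{q-l}}\quad(2\le l\le q).
$$
We call their entries the weights. Define
$$
Z_{l,t}=\sum_s\xi_{l,t}(s)P(\cdot,s)\in\mathbb R^{[d]^l},\qquad\beta_{l,t}=\langle\xi_{l,t},B_l\rangle .
$$
For $v\in\mathbb R^{[d]^l}$ and $a\in[d]$, let $v(\cdot,a)\in\mathbb R^{[d]^{l-1}}$ be the slice whose last index is $a$. The sketch consists of
$$
W_{l,j}A_l,\qquad W_{l,j}Z_{l,t},\qquad\beta_{l,t},\qquad\langle c_{l,i},Q_l\rangle,\qquad U_{l,i,j,t}=\sum_ac_{l,i}(a)\,W_{l-1,j}Z_{l,t}(\cdot,a), \tag{6}
$$
for all admissible indices. These are $\mathcal O(qkhr)$ numbers. Each is a linear function of $P$ or of one $Q_l$. It can therefore be maintained for the unnormalized array, and divided by the total mass at the end.

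**The layers.** For the moment, suppose that the decoder is given a deterministic number $\rho>0$ with $\Delta\le\rho\le2$. This assumption is removed in Theorem 2.10. Define a grid of biases and a grid of offsets by
$$
\Gamma=\{b\in\rho n^{-8}\mathbb Z^2:\|b\|\le kn^2\rho\},\qquad\Theta=\{\theta\in\rho n^{-3}\mathbb Z:|\theta|\le n^7\rho\}.
$$
Then $|\Gamma|\le5n^{100}$ and $|\Theta|\le3n^{10}$. Let $\mathcal M$ be the polytope of non-negative arrays $\mu=(\mu(j,b))_{j\le k,\,b\in\Gamma}$ such that
$$
\sum_b\mu(j,b)=1\ \text{ for all } j,\qquad\frac1k\sum_{j,b}\mu(j,b)\|b\|\le n^2\rho .
$$
For $\mu,\nu\in\mathcal M$ and $(v,\lambda)\in\mathbb R^{[d]^l}\times\mathbb R$, define
$$
\begin{cases}
G_l^\mu(v,\lambda)=\dfrac1k\displaystyle\sum_{j,b}\mu(j,b)\,\tau\big(W_{l,j}(v-\lambda A_l)+\lambda b\big), & 1\le l\le q,\\[3mm]
H_l^\nu(v,\lambda)=\displaystyle\sum_{a\in[d]}G_{l-1}^\nu\big(v(\cdot,a),\lambda Q_l(a)\big), & 2\le l\le q.
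\end{cases} \tag{7}
$$
To see the purpose of (7), suppose that unit $j$ of every layer $l$ had the bias $W_{l,j}(A_l-Q_{\le l})$. By Lemma 2.2, both $G_l$ and $H_l$ would then approximate $\kappa\|v-\lambda Q_{\le l}\|$. The sketch does not contain these biases, so we look for any choice under which $G_l$ and $H_l$ agree.

**The decoder.** We measure the disagreement by the loss
$$
\mathcal L_l(\mu,\nu)=\frac1r\sum_{t=1}^r\max_{\theta\in\Theta}\big|(G_l^\mu-H_l^\nu)(Z_{l,t},\beta_{l,t}+\theta)\big|.
$$
For $\lambda=\beta_{l,t}+\theta$, the value $G_l^\mu(Z_{l,t},\lambda)$ is determined by (6). In place of $H_l^\nu(Z_{l,t},\lambda)$ the decoder uses
$$
\frac1k\sum_{j,b}\nu(j,b)\;\widehat\tau\Big(\big(U_{l,i,j,t}-\lambda\langle c_{l,i},Q_l\rangle(W_{l-1,j}A_{l-1}-b)\big)_{i\le h}\Big), \tag{8}
$$
which is also determined by (6). Let $\widehat{\mathcal L}_l(\mu,\nu)$ be the loss after this replacement. Fix $\mu_1\in\mathcal M$ by $\mu_1(j,0)=1$ for all $j$. The decoder solves
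$$
\min_{\mu_2,\dots,\mu_q\in\mathcal M}\ \sum_{l=2}^q\widehat{\mathcal L}_l(\mu_l,\mu_{l-1}) \tag{9}
$$
and returns
$$
\widehat\Delta=\frac1{\kappa k}\sum_{j,b}\mu_q(j,b)\,\tau(b). \tag{10}
$$
Both $G_l^\mu$ and (8) are linear in the unknowns. With one extra variable for each maximum, (9) is thus a feasible linear program of size polynomial in $n$.

**The analysis.** Fix $2\le l\le q$. The following objects are used only in the proofs:
$$
y_{l,s}=\big(P(\cdot,s),Q_{>l}(s)\big),\qquad\Lambda_{l,t}=\langle\xi_{l,t},Q_{>l}\rangle,\qquad Y_{l,t}=\sum_s\xi_{l,t}(s)\,y_{l,s}=(Z_{l,t},\Lambda_{l,t}).
$$
We also need the seminorm
$$
N_l(v,\lambda)=\frac1k\sum_j\|W_{l,j}(v-\lambda A_l)\|+\frac1k\sum_{j,a}\big\|W_{l-1,j}\big(v(\cdot,a)-\lambda Q_l(a)A_{l-1}\big)\big\|+2n^2\rho|\lambda| .
$$
For $\mu,\nu\in\mathcal M$, let $\Phi_l^{\mu,\nu}=|G_l^\mu-H_l^\nu|$. By the properties of $\tau$ and the definition of $\mathcal M$,
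$$
\Phi_l^{\mu,\nu}(ty)=|t|\,\Phi_l^{\mu,\nu}(y),\qquad|\Phi_l^{\mu,\nu}(y)-\Phi_l^{\mu,\nu}(y')|\le N_l(y-y'). \tag{11}
$$

**Lemma 2.5 (A priori bounds).** *With high probability:*

*i) $\frac1k\sum_j\|W_{l,j}(A_l-Q_{\le l})\|\le n^2\rho$;*

*ii) $N_l(0,1)\le5n^2$ and $\sum_sN_l(y_{l,s})\le3n^2\rho$;*

*iii) $\frac1r\sum_t\|Z_{l,t}-\beta_{l,t}Q_{\le l}\|\le n^2\rho$, $\ \frac1r\sum_t|\beta_{l,t}|\le n^2$ and $\ \frac1r\sum_t|\Lambda_{l,t}-\beta_{l,t}|\le n^2\rho$;*

*iv) $\frac1r\sum_tN_l(Y_{l,t})\le3n^4\rho$.*

*The events i) and ii) depend only on the arrays $W$, and iii) depends only on the arrays $\xi$.*

*Proof.* We apply Lemma 2.1 to each sum, using (5) to bound its total scale. In i) the total scale is at most $2\Delta$.

In ii), the first two terms of $N_l(0,1)$ have total scale $4$, and the last term is at most $4n^2$. The first two terms of $\sum_sN_l(y_{l,s})$ have total scale
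$$
2\|P-A_l\otimes Q_{>l}\|+2\|P-A_{l-1}\otimes Q_{>l-1}\|\le8\Delta,
$$
and the last term equals $2n^2\rho$.

In iii) the total scales are at most $2\Delta$, $1$ and $\Delta$. For iv), condition on arrays $W$ satisfying ii), and use $N_l(Y_{l,t})\le\sum_s|\xi_{l,t}(s)|N_l(y_{l,s})$. ∎

The next lemma shows that the replacement (8) has little effect.

**Lemma 2.6 (The sketched loss).** *With high probability, $\sup_{\mu,\nu\in\mathcal M}|\widehat{\mathcal L}_l(\mu,\nu)-\mathcal L_l(\mu,\nu)|=\mathcal O(\rho/n)$.*

*Proof.* Condition on the arrays $W$ and $\xi$. For each $(j,b,t,\theta)$, put $\lambda=\beta_{l,t}+\theta$ and
$$
z_a=W_{l-1,j}\big(Z_{l,t}(\cdot,a)-\lambda Q_l(a)A_{l-1}\big)+\lambda Q_l(a)\,b .
$$
The arguments of $\widehat\tau$ in (8) are exactly the vectors $\sum_ac_{l,i}(a)z_a$. Apply Lemma 2.3 with $\eta=n^{-10}$. There are polynomially many choices of $(j,b,t,\theta)$, and each fails with probability at most $8e^{-n/50}$.

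Hence, with high probability, (8) differs from $H_l^\nu(Z_{l,t},\lambda)$ by at most $2n^{-10}N_l(Z_{l,t},\lambda)$, simultaneously for all $t$, $\theta$ and $\nu\in\mathcal M$. On the event of Lemma 2.5,
$$
\max_{\theta\in\Theta}N_l(Z_{l,t},\beta_{l,t}+\theta)\le N_l(Y_{l,t})+5n^2\big(|\Lambda_{l,t}-\beta_{l,t}|+n^7\rho\big),
$$
and the average over $t$ of the right-hand side is $\mathcal O(n^9\rho)$. ∎

We now exhibit a choice of biases with small loss. Let $b_{l,j}$ be obtained from $W_{l,j}(A_l-Q_{\le l})$ by rounding each coordinate towards zero to a multiple of $\rho n^{-8}$. Let $\mu_l^*(j,\cdot)$ be the unit mass at $b_{l,j}$. Since $A_1=Q_1$, we have $\mu_1^*=\mu_1$.

**Lemma 2.7 (The true biases have small loss).** *With high probability, $\mu_l^*,\mu_{l-1}^*\in\mathcal M$ and $\mathcal L_l(\mu_l^*,\mu_{l-1}^*)=\mathcal O(\rho/n)$.*

*Proof.* Membership in $\mathcal M$ follows from Lemma 2.5 i), applied to $l$ and, if $l>2$, to $l-1$. Let $G^\circ$ and $H^\circ$ be the functions (7) with the unrounded biases, namely
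$$
G^\circ(v,\lambda)=\frac1k\sum_j\tau\big(W_{l,j}(v-\lambda Q_{\le l})\big),\qquad H^\circ(v,\lambda)=\sum_a\frac1k\sum_j\tau\big(W_{l-1,j}(v-\lambda Q_{\le l})(\cdot,a)\big).
$$
Rounding changes each of them by at most $|\lambda|\rho n^{-8}$. Under Lemma 2.5 iii), it therefore changes the loss by at most $2(n^2+2n^7)\rho n^{-8}=\mathcal O(\rho/n)$.

For $k=n^{40}$, the factor in Lemma 2.2 is at most $n^{-19}$. The norms of the slices of $v-\lambda Q_{\le l}$ add up to its norm. Thus, for fixed $(v,\lambda)$,
$$
\mathbb E|G^\circ(v,\lambda)-H^\circ(v,\lambda)|\le2n^{-19}\|v-\lambda Q_{\le l}\|.
$$
Condition on arrays $\xi$ satisfying Lemma 2.5 iii), and bound the maximum over $\Theta$ by the sum. The conditional expectation of the loss of $(G^\circ,H^\circ)$ is at most
$$
3n^{10}\cdot2n^{-19}\,(n^2\rho+n^7\rho)\le\frac{12\rho}{n^2}.
$$
By Markov's inequality, this loss is at most $\rho/n$ with high probability. ∎

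The following lemma is the main step. It shows that any two layers with small loss agree on the slices of $P$, at the true values $Q_{>l}(s)$, although the decoder knows neither.

**Lemma 2.8 (Small loss implies agreement on the slices).** *With high probability, for all $\mu,\nu\in\mathcal M$,*
$$
\sum_s\Phi_l^{\mu,\nu}(y_{l,s})\le4\,\mathcal L_l(\mu,\nu)+\frac{68\rho}n .
$$

*Proof.* Condition on arrays $W$ satisfying Lemma 2.5 ii), and omit the index $l$. The vectors $Y_t$ are iid. By (11), Lemma 2.4 applies with $\sigma=3n^2\rho$ and $T=n^4$. It gives, for every fixed $(\mu,\nu)$,
$$
\sum_s\Phi^{\mu,\nu}(y_s)\le4\,\mathbb E\big[\min\{\Phi^{\mu,\nu}(Y_1),3n^6\rho\}\big]+\frac{12\rho}n. \tag{12}
$$
Define
$$
\mathcal F_t=\Big\{|\Lambda_t-\beta_t|\le n^7\rho,\ \max_s|\xi_t(s)|\le e^{2n}\Big\},\qquad\psi_t(\mu,\nu)=\min\{\Phi^{\mu,\nu}(Y_t),3n^6\rho\}\,\mathbf 1_{\mathcal F_t}.
$$
By (5), $\Lambda_t-\beta_t$ is Cauchy with scale at most $\rho$. So (3) gives $\mathbb P[\mathcal F_t^c]\le2n^{-7}$, and
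$$
\mathbb E\big[\min\{\Phi^{\mu,\nu}(Y_1),3n^6\rho\}\big]\le\mathbb E[\psi_1(\mu,\nu)]+\frac{6\rho}n. \tag{13}
$$

Next we compare $\mathbb E[\psi_1]$ with the empirical mean, uniformly in $(\mu,\nu)$. We have $\mathcal M^2\subset[0,1]^D$, where $D=2k|\Gamma|\le10n^{140}$. The quantity $\Phi^{\mu,\nu}(Y_t)$ is the absolute value of a linear form in $(\mu,\nu)$. Since $\|b\|\le kn^2\rho$ on $\Gamma$, every coefficient of this form is bounded by $N(Y_t)$, which is at most $3n^2e^{2n}\rho$ on $\mathcal F_t$.

Partition $[0,1]^D$ into at most $e^{4nD}$ cubes of side at most $e^{-3n}$, and choose a point of $\mathcal M^2$ in each cube that meets $\mathcal M^2$. Within a cube, $\psi_t$ varies by at most $3n^2De^{-n}\rho\le\rho/n$. At a chosen point, Hoeffding's inequality gives
$$
\mathbb P\Big[\mathbb E[\psi_1]>\frac1r\sum_t\psi_t+\frac\rho n\Big]\le\exp\Big(-\frac{2r}{9n^{14}}\Big)=\exp\Big(-\frac29n^{142}\Big).
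$$
There are at most $\exp(40n^{141})$ chosen points. Thus, with high probability,
$$
\mathbb E[\psi_1(\mu,\nu)]\le\frac1r\sum_t\psi_t(\mu,\nu)+\frac{3\rho}n\qquad\text{for all }\mu,\nu\in\mathcal M. \tag{14}
$$

Finally, on $\mathcal F_t$ there is $\theta\in\Theta$ with $|\Lambda_t-\beta_t-\theta|\le\rho n^{-3}$. By (11) and $N(0,1)\le5n^2$,
$$
\frac1r\sum_t\psi_t(\mu,\nu)\le\mathcal L(\mu,\nu)+\frac{5\rho}n. \tag{15}
$$
Combining (12)–(15) proves the lemma. ∎

We can now go through the layers one at a time.

**Theorem 2.9 (Approximation at a given scale).** *Let $\rho>0$ and $\Delta\le\rho\le2$. With probability $1-\mathcal O(q/n)$, every $(\mu_2,\dots,\mu_q)\in\mathcal M^{q-1}$ whose objective in (9) is within $2q\rho/n$ of the minimum satisfies*
$$
|\widehat\Delta-\Delta|=\mathcal O(q\rho/n).
$$

*Proof.* With probability $1-\mathcal O(q/n)$, the conclusions of Lemmas 2.6, 2.7 and 2.8 hold for all $l$. By Lemmas 2.6 and 2.7, the minimum in (9) is $\mathcal O(q\rho/n)$. By Lemma 2.6 again, every $(\mu_2,\dots,\mu_q)$ as in the statement has
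$$
\sum_{l=2}^q\mathcal L_l(\mu_l,\mu_{l-1})=\mathcal O(q\rho/n).
$$
For $1\le l\le q$, set
$$
V_l=\sum_{s\in[d]^{q-l}}G_l^{\mu_l}\big(P(\cdot,s),Q_{>l}(s)\big).
$$
Since $Q_{>l-1}(a,s)=Q_l(a)Q_{>l}(s)$, definition (7) gives $\sum_sH_l^{\mu_{l-1}}(y_{l,s})=V_{l-1}$. Hence, by Lemma 2.8,
$$
|V_q-V_1|\le\sum_{l=2}^q\sum_s\Phi_l^{\mu_l,\mu_{l-1}}(y_{l,s})=\mathcal O(q\rho/n).
$$
It remains to identify the two ends. Because $A_q=P$, we have $V_q=G_q^{\mu_q}(P,1)=\kappa\widehat\Delta$. At the other end,
$$
V_1=\sum_s\frac1k\sum_j\tau\big(W_{1,j}(P(\cdot,s)-Q_{>1}(s)Q_1)\big),
$$
which does not depend on $\mu_2,\dots,\mu_q$. Lemma 2.2, summed over $s$, gives $\mathbb E|V_1-\kappa\Delta|\le n^{-19}\Delta$. Therefore $|V_1-\kappa\Delta|\le\rho/n$ with high probability, and the theorem follows. ∎

The sketch does not depend on $\rho$, so the decoder can search over the scales. This leads to our main result.

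**Theorem 2.10 (Distance from a product in polynomial space).** *Let $\varepsilon,\delta\in(0,1/2]$. There is a randomized one-pass algorithm that, for every fixed stream, returns a number in $[(1-\varepsilon)\Delta,(1+\varepsilon)\Delta]$ with probability at least $1-\delta$. Its space in bits, including the stored randomness, its time per update and its decoding time are at most*
$$
\big(q\,\varepsilon^{-1}\log(dm)\big)^{\mathcal O(1)}\log(1/\delta).
$$
*During the stream it stores only random seeds and linear functions of $f,f_1,\dots,f_q$.*

*Proof.* The number $\Delta$ is an integer multiple of $1/(\|f\|\,\|f_1\|\cdots\|f_q\|)$. Thus either $\Delta=0$ or $m^{-(q+1)}\le\Delta\le2$. Let $I=\lceil(q+1)\log_2m\rceil+2$ and $\rho_i=2^{1-i}$ for $0\le i\le I$, so that $\rho_I<m^{-(q+1)}$.

Take $n=\lceil C_0\,q\,\varepsilon^{-1}\log d\rceil$, with $C_0$ a large absolute constant. Lemma A.2 implements the sketch and the decoder with resources polynomial in $n$ and $\log m$. For each $i$ with $\rho_i\ge\Delta$, it gives an estimate with error at most $\varepsilon\rho_i/8$, with probability at least $9/10$. Run $\mathcal O(\log(I/\delta))$ independent copies, and let $D_i$ be the median of their estimates at scale $\rho_i$. With probability at least $1-\delta$,
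$$
|D_i-\Delta|\le\varepsilon\rho_i/8\qquad\text{for all }i\le I\text{ with }\rho_i\ge\Delta. \tag{16}
$$
The algorithm returns the first $D_i$ such that $D_i\ge\rho_i/4$, and it returns $0$ if there is none.

Assume (16). If $\Delta=0$, the output is $0$. Otherwise, let $i^*$ be the last index with $\rho_{i^*}\ge\Delta$. Then $\Delta>\rho_{i^*}/2$, so $D_{i^*}\ge\rho_{i^*}/4$, and the algorithm stops at some $i\le i^*$. At that index, (16) gives $\Delta\ge\rho_i/4-\rho_i/8=\rho_i/8$. Hence $|D_i-\Delta|\le\varepsilon\Delta$. ∎

### 2.3 Some examples

First consider the independence problem (1), with $m=\mathrm{poly}(d^q)$ and constant $\delta$. Theorem 2.10 gives space $(\varepsilon^{-1}q\log d)^{\mathcal O(1)}$. For instance, let $q=\lceil\log d\rceil$ and fix $\varepsilon$. Then (2) is $\exp(\mathcal O(\log^2d))$, which is also the cost of storing the whole table, whereas our bound is polylogarithmic in $d$.

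Next, let every coordinate of every item update each of $f_1,\dots,f_q$. Then each $Q_l$ equals the pooled marginal $\overline P=q^{-1}\sum_lP_l$. Theorem 2.10, with $qm$ in place of $m$, approximates $\|P-\overline P^{\otimes q}\|$, which measures how far the coordinates are from being iid.

Finally, suppose that the rows of a table are split among several servers, and that $Q_1,\dots,Q_q$ are held by other servers. If all servers share the seeds, their counters can be added. One message of polynomial length from each server is then enough to approximate $\Delta$.

## 3 Discussion

We have shown that the $\ell_1$ distance from independence can be approximated in one pass, in space and time polynomial in the number of variables and in the logarithm of the alphabet size. The logarithmic corrections that come with Cauchy weights are still present, through Lemma 2.1. However, they affect only the Lipschitz bounds for a pair of consecutive layers, and the errors of different pairs add up.

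The result has two limitations. First, the degree of the polynomial is large. The sketch (6) has $\mathcal O(n^{218})$ entries, since we chose the exponents to keep the proofs short. Theorem 2.10 therefore settles the question of polynomial versus exponential space, but it does not give a practical algorithm. The optimal degree remains open.

Second, the proof uses the fact that $P$ and the $Q_l$ are probability distributions, through (5). The sketch of Li, Woodruff and Yasuda (2021) also estimates the $\ell_1$ norm of an arbitrary signed tensor from measurements of tensor product form, and our result does not cover that task. A natural next step is the distance from a mixture of product distributions, where the scalar $\lambda$ in (7) becomes a vector.

## A Complementary statements and proofs

A read-once branching program with parameters $(S,R)$ has a state of $S$ bits, and it reads $R$ blocks of at most $S$ bits in order. Each new state is an arbitrary function of the position, the current state and the current block. The program accepts or rejects according to its final state.

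**Theorem A.1 (Nisan, 1992).** *For $R\ge2$ and $\eta\in(0,1)$, there is a generator with a seed of $\mathcal O((S+\log(R/\eta))\log R)$ bits that outputs $R$ blocks, with the following property. For every read-once branching program with parameters $(S,R)$, the acceptance probabilities on the generated blocks and on uniform blocks differ by at most $\eta$. Any block can be computed from the seed in time polynomial in the length of the seed.*

**Lemma A.2 (Implementation).** *Let $\rho_*\in(0,1]$. The sketch and the decoder can be implemented with space, update time and decoding time polynomial in $n$, $\log m$ and $\log(2/\rho_*)$. For each fixed power of two $\rho$ with $\max\{\Delta,\rho_*\}\le\rho\le2$, the output has error $\mathcal O(q\rho/n)$ with probability $1-\mathcal O(q/n)$.*

*Proof.* We first discretize the weights. Write each weight as $\tan(\pi(\omega-1/2))$, with $\omega$ uniform on $(0,1)$. Replace $\omega$ by the midpoint of its dyadic interval of length $2^{-p}$, and compute the tangent to $p$ binary places. The resulting weight depends on $p$ random bits and has $\mathcal O(p)$ binary digits.

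There are at most $e^n$ weights. By (3), with probability at least $1-e^{-n}$ all the exact weights are bounded by $e^{2n}$. On this event, since $\tan'=1+\tan^2$, a choice of $p=\mathcal O(n+\log(2/\rho_*))$ ensures that every weight moves by at most $\rho_*e^{-5n}$.

Consider any coordinate of an argument of $\tau$ or $\widehat\tau$ in $\widehat{\mathcal L}_l$. By (6), (7) and (8), it is a polynomial of degree at most three in the weights. The absolute values of its coefficients add up to at most
$$
1+(1+n^7\rho)(1+kn^2\rho)\le n^{50}.
$$
Hence it moves by at most $12n^{50}e^{-n}\rho_*$. For the maximum norm, $\tau$ is $1$-Lipschitz and $\widehat\tau$ is $4$-Lipschitz. So each $\widehat{\mathcal L}_l$ moves by at most $\rho/n$, uniformly on $\mathcal M^2$. A minimizer of the discretized program is therefore within $2q\rho/n$ of the minimum of (9), and Theorem 2.9 applies to it.

The algorithm stores the total masses of the arrays and the unnormalized versions of (6). Each of these counters has $\mathcal O(p+\log m)$ bits at all times. The program (9) has polynomial size and rational data of polynomial length, so it can be solved deterministically in polynomial time (Khachiyan, 1979). In (10) we replace $1/\kappa$ by a rational number within $n^{-3}$ of it. By the definition of $\mathcal M$, this changes the output by at most $\rho/n$.

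It remains to avoid storing the weights. We follow Indyk (2006), with one generator for each of the at most $3q$ families
$$
(W_{l,j})_{j\le k},\qquad(c_{l,i})_{i\le h},\qquad(\xi_{l,t})_{t\le r}.
$$
Divide the random bits of a family into blocks, one for each prefix $u$, symbol $a$ or suffix $s$, respectively. There are at most $d^q$ blocks, each of polynomial length.

Fix the stream, the scale $\rho$, and the bits of all the families but one. Each counter is then either constant or linear in the weights of the remaining family. The final counters can thus be computed by reading the blocks of that family once and keeping partial sums. The success of the decoder is a function of the final counters. It is therefore decided by a read-once branching program with $R\le d^q$ and with $S$ polynomial in $n$, $p$ and $\log m$.

By Theorem A.1 with $\eta=1/n$, generating this family from a seed changes the success probability by at most $1/n$, whatever the values of the other families. Replacing the families one at a time, with independent seeds, changes it by at most $3q/n$. The seeds have polynomial length, and an update requires at most one block from each family. This gives the stated bounds on space and time. ∎
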